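# A Short Proof of the Long-Term Memory Advantage of Deep Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks are used to relate distant parts of a sequence, and stacking layers appears to improve their ability to do so. Levine, Sharir, Ziv and Shashua made this precise for Recurrent Arithmetic Circuits. For almost all weights, the Start-End separation rank of a one-layer network is at most its width, while that of a two-layer network is at least a multiset coefficient which grows with the sequence length. Their proof uses a min-cut theorem for tensor networks and a sequence of combinatorial lemmas. We give a short, self-contained proof of the full theorem. At each depth, a table of network outputs is a product of three square matrices with polynomial entries, and each factor may be shown invertible at a different choice of weights. The hardest step of the original proof is thereby replaced by a linear change of variables.

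**Keywords:** recurrent networks, depth, separation rank, arithmetic circuits, homogeneous polynomials.

## 1 Introduction

A recurrent network can relate the beginning of its input to the end only through its hidden states. How much it can relate in this way, and how this depends on the number of layers, is a basic question about the architecture. Levine, Sharir, Ziv and Shashua [1] studied it for Recurrent Arithmetic Circuits (RACs), measuring dependence by the separation rank [2] between the two halves of the input. They determined this rank for generic networks of depth one, and proved a combinatorial lower bound for generic networks of depth two.

Their argument is reproduced in Ziv's thesis [3], and the result is recast in terms of entanglement in [4]. More recently, Lizaire, Rizvi-Martel, Dupuis and Rabusseau [5] used polynomial degree to show that depth strictly enlarges the class of functions computed by multiplicative recurrent networks, which is a different statement. We know of no earlier proof of the theorem that is simpler than the one in [1].

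For depth two, that proof factors a table of outputs and seeks one family of weights for which all factors have full rank. The factor describing the second half of the input is the costly one. It is expanded over all ways of emptying a bucket of colored balls, and its leading terms are located by solving an optimization problem. This raises a question: *must the same weights serve for all the factors?* They need not, since a product of nonzero polynomials is nonzero. Once the costly factor is given its own weights, we can choose them so that its columns are just the monomials in a new set of variables.

Several ingredients come from earlier work. Evaluation on a grid, and the passage from one example to almost all weights, are standard in this area [1, 6, 7]. For depth two we keep the product-form network of [1], its factorization, its restriction to sorted words, and a simplified form of its weights for the factor describing the first half of the input. Li, Precup and Rabusseau [8] treat the forward and backward factors of a one-layer network separately, as we do, but with unconstrained transition matrices. The transition matrices of an RAC are constrained, and we meet the constraint with the familiar automaton that reads a number digit by digit. A related construction for words in generic matrices is used by Klep and Špenko [9]. Our main contribution is the choice of weights for the costly factor, in Step 3 of Appendix A.2.

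Section 2 defines the networks. Section 3 defines the separation rank and proves two elementary claims. Section 4 states the theorem, outlines the proof, and shows that the depth-two bound is nearly tight. The complete proof is in Appendix A, and it invokes no result from the works cited above.

## 2 Recurrent Arithmetic Circuits

In this section we recall the model of [1]. The input is a sequence $x^1,\dots,x^T$ in a set $\mathcal X$, of even length $T=2n$. Each element is encoded by a fixed map $f=(f_0,\dots,f_{M-1}):\mathcal X\to\mathbb R^M$. We number coordinates from $0$, and write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product.

An RAC with $L$ layers and $R$ channels has hidden states $h^{t,l}\in\mathbb R^R$, for $1\le l\le L$, and computes

$$
h^{t,l}=\big(W^{\mathrm H,l}h^{t-1,l}\big)\odot\big(W^{\mathrm I,l}h^{t,l-1}\big),\qquad h^{t,0}=f(x^t),\qquad y=\langle w,h^{T,L}\rangle. \tag{1}
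$$

The matrix $W^{\mathrm I,1}$ is $R\times M$, and the other input and hidden matrices are $R\times R$. The vector $w$ is the row of the output matrix for the class under consideration. The *parameters* are the entries of all weight matrices and of the initial states $h^{0,l}$. For each fixed input, $y$ is a polynomial in the parameters.

## 3 Measuring Temporal Dependencies

We first define the measure of dependence, and then reduce lower bounds on it to the invertibility of individual matrices.

### 3.1 The Start-End Separation Rank

The *Start-End separation rank* $\operatorname{sep}(y)$ of a function $y:\mathcal X^T\to\mathbb R$ is the least $J$ for which there are functions $g_\nu,g'_\nu:\mathcal X^n\to\mathbb R$ with

$$
y(x^1,\dots,x^T)=\sum_{\nu=1}^{J}g_\nu(x^1,\dots,x^n)\,g'_\nu(x^{n+1},\dots,x^T). \tag{2}
$$

### 3.2 Lower Bounds via Grid Matrices

Assume from now on that $f_0,\dots,f_{M-1}$ are linearly independent. Then no nonzero vector is orthogonal to every $f(x)$, so we may fix *templates* $x^{(0)},\dots,x^{(M-1)}\in\mathcal X$ whose encodings form a basis of $\mathbb R^M$. Consequently, the vectors

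$$
z_d=W^{\mathrm I,1}f(x^{(d)}),\qquad 0\le d<M,
$$

can be prescribed arbitrarily by choosing $W^{\mathrm I,1}$.

We identify the template $x^{(d)}$ with the letter $d$. The *grid matrix* $Y$ has rows and columns indexed by words of length $n$, and $Y_{ab}$ is the value of $y$ on the word $a$ followed by the word $b$.

**Claim 1.** *Suppose that some RAC with $L$ layers and at most $R$ channels has an invertible $k\times k$ submatrix in its grid matrix. Then $\operatorname{sep}(y)\ge k$ for almost every RAC with $L$ layers and $R$ channels.*

*Proof.* Pad the given network to $R$ channels with zero parameters, which leaves its output unchanged. The corresponding minor of $Y$ is thus a nonzero polynomial in the parameters of an $R$-channel network. A nonzero real polynomial vanishes only on a set of Lebesgue measure zero, by Fubini's theorem and induction on the number of variables. Hence $\operatorname{rank}Y\ge k$ almost everywhere. Finally, (2) expresses $Y$ as a sum of $J$ matrices of rank at most one, so $\operatorname{sep}(y)\ge\operatorname{rank}Y$. ∎

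The second claim lets us treat the factors of such a submatrix one at a time.

**Claim 2.** *Let $A_1,A_2,A_3$ be $k\times k$ matrices whose entries are polynomials in the same real variables. If each $A_i$ is invertible at some point, which may depend on $i$, then $A_1A_2A_3$ is invertible at some point.*

*Proof.* The determinant of the product is a product of three nonzero polynomials. ∎

## 4 Depth and Long-Term Memory

We now state the theorem of [1] and outline its proof. We then observe that the same point of view gives an upper bound.

### 4.1 Separating Depth Two from Depth One

**Theorem 1** (Levine, Sharir, Ziv and Shashua). *Let $y$ be the function computed after $T=2n$ steps by an RAC with $L$ layers and $R$ channels, whose encoding functions $f_0,\dots,f_{M-1}$ are linearly independent. Outside a set of parameters of Lebesgue measure zero:*

1. *if $L=1$, then $\operatorname{sep}(y)=\min\{R,M^n\}$;*
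2. *if $L=2$, then $\operatorname{sep}(y)\ge\dbinom{r+n-1}{n}$, where $r=\min\{M,R\}$.*

Thus the rank of a shallow network never exceeds its width, whereas for $r\ge2$ the rank of a generic deep network is unbounded in the sequence length. The statement in [1] also assumes that the $f_d$ are square integrable, which we do not need.

*Proof sketch (full proof in Appendix A).* Both lower bounds follow by applying Claims 1 and 2 to a product of three matrices.

1. For a shallow network, the factors are the states reached by the Start words, the hidden matrix, and the linear functionals applied by the End words. Weights that read a word as a number in base $M$ turn the first factor into the identity, and their transpose does the same for the third. The matching upper bound follows from linearity.

2. For a deep network, we let the second layer multiply together the coordinate sums of the first layer's states. A Start word then selects a point of $\mathbb R^r$, and an End word selects a homogeneous polynomial of degree $n$ to evaluate there. The space of such polynomials has dimension $\binom{r+n-1}{n}$. The factors are a diagonal scaling, the values of the monomials at the points, and the coefficients of the polynomials. For one choice of weights, the second factor is close to the identity after rescaling. For another, the polynomials are exactly the monomials in the tail sums $u_d+\dots+u_{r-1}$, so the third factor is invertible. ∎

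### 4.2 Near-Tightness of the Depth-Two Bound

The following observation is not needed for Theorem 1. It shows that when $M\ge R$, the second bound is sharp up to a factor of $R$.

**Claim 3.** *Every RAC with two layers and $R$ channels satisfies $\operatorname{sep}(y)\le R\binom{R+n-1}{n}$.*

*Proof.* The states $u=h^{n,1}$ and $v=h^{n,2}$ depend only on the Start inputs. By (1) and induction on $k$, the state $h^{n+k,1}$ is linear in $u$, while $h^{n+k,2}$ is linear in $v$ and homogeneous of degree $k$ in $u$. In both cases the coefficients involve only the weights and the End inputs. Expanding $y$ in the monomials $v_i\,u_{p_1}\cdots u_{p_n}$ gives (2) with the stated number of terms. ∎

## 5 Discussion

The multiset coefficient in Theorem 1 is the dimension of a space of homogeneous polynomials, and working with these polynomials directly removes the technical part of the original proof:

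| Step | In [1] | Here |
|---|---|---|
| Depth one | Tensor network representation and a cited min-cut theorem | Reading a number in base $M$ |
| Depth two, Start factor | A leading-degree lemma and a vector rearrangement inequality | Completing a square |
| Depth two, End factor | An inductive expansion over trajectories and an inductive optimization lemma | A linear change of variables |

The weights that make the End factor easy are useless for the Start factor, since under them the Start words reach only $r$ distinct first-layer states. They therefore become available only when the factors are treated separately. We make no claim about the bound conjectured in [1] for more than two layers.

## Appendix A: Deferred Proof of Theorem 1

### A.1 The Separation Rank of Shallow RACs

Put $K=\min\{R,M^n\}$.

**Upper bound.** By (1), $y$ is linear in $h^{n,1}$, with coefficients that do not involve the Start inputs. This gives (2) with $R$ terms. Also, $y$ is multilinear in $f(x^1),\dots,f(x^n)$, which gives (2) with $M^n$ terms. Hence $\operatorname{sep}(y)\le K$ for all parameters.

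**Lower bound.** Consider a network with $K$ channels, and write $H=W^{\mathrm H,1}$ and $D_d=\operatorname{diag}(z_d)$. Reading the letter $d$ multiplies the state by $D_dH$.

For $0\le i<K$, let $a_1\dots a_n$ be the $n$-digit base-$M$ expansion of $i$, most significant digit first. (If $M=1$, then $i=0$ and all digits are $0$.) Let $A$ and $B$ be the $K\times K$ matrices whose $i$-th columns are

$$
A_i=D_{a_n}H\cdots D_{a_2}H\,D_{a_1}H\,h^{0,1},\qquad
B_i=D_{a_n}H^{\top}\cdots D_{a_2}H^{\top}D_{a_1}\,w .
$$

On the expansion of $i$ followed by the reversed expansion of $j$, the network outputs $B_j^{\top}HA_i$. Therefore $A^{\top}H^{\top}B$ is a $K\times K$ submatrix of $Y$. By Claims 1 and 2, it suffices to make each of $H$, $A$ and $B$ invertible separately. For $H$, take the identity.

For $A$ and $B$, let $z_d$ be the indicator vector of the channels congruent to $d$ modulo $M$. Define a $K\times K$ matrix $G$ by $G_{ij}=1$ if $\lfloor i/M\rfloor=j$, and $G_{ij}=0$ otherwise. Then $D_dG$ appends the digit $d$:

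$$
D_dG\,e_j=e_{Mj+d}\qquad\text{whenever } Mj+d<K .
$$

Every prefix of the expansion of $i$ represents a number at most $i<K$, so

$$
D_{a_n}G\cdots D_{a_1}G\,e_0=e_i .
$$

Thus $A=I$ when $H=G$ and $h^{0,1}=e_0$, and $B=I$ when $H=G^{\top}$ and $w=Ge_0$. ∎

### A.2 The Lower Bound for Deep RACs

Consider a network with $r=\min\{M,R\}$ channels, and use only the letters $0,\dots,r-1$. Let $\mathcal W$ be the set of nondecreasing words of length $n$ in these letters, so that $|\mathcal W|=\binom{r+n-1}{n}$. The monomials $u^p=u_{p_1}\cdots u_{p_n}$, for $p\in\mathcal W$, form a basis of the homogeneous polynomials of degree $n$ in $u=(u_0,\dots,u_{r-1})$.

**The factorization.** Set

$$
W^{\mathrm H,1}=W^{\mathrm H,2}=I,\qquad W^{\mathrm I,2}=\mathbf 1\mathbf 1^{\top},\qquad h^{0,1}=h^{0,2}=\mathbf 1,\qquad w=e_0,
$$

and leave $z_0,\dots,z_{r-1}\in\mathbb R^r$ free. Abbreviate $z_{d_1\dots d_t}=z_{d_1}\odot\dots\odot z_{d_t}$. On the input $d_1\dots d_T$, equation (1) gives

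$$
h^{t,1}=z_{d_1\dots d_t},\qquad y=\prod_{t=1}^{T}\langle\mathbf 1,z_{d_1\dots d_t}\rangle .
$$

Splitting this product after $t=n$, we obtain for $a,b\in\mathcal W$

$$
Y_{ab}=P_a(\mathbf 1)\,P_b(z_a),\qquad\text{where}\quad P_b(u)=\prod_{k=1}^{n}\langle u,z_{b_1\dots b_k}\rangle .
$$

Define $V$ by expanding $P_b(u)=\sum_{p\in\mathcal W}u^p\,V_{pb}$. Then the $\mathcal W\times\mathcal W$ submatrix of $Y$ equals $\Delta UV$, where

$$
\Delta=\operatorname{diag}\big(P_a(\mathbf 1)\big)_{a\in\mathcal W},\qquad U_{ap}=(z_a)^p .
$$

All three matrices are square, with entries polynomial in $z_0,\dots,z_{r-1}$. By Claims 1 and 2, it suffices to make each of them invertible separately.

**Step 1: the factor $\Delta$.** Take every $z_d=\mathbf 1$. Then $\Delta=r^nI$.

**Step 2: the factor $U$.** Let $z_d$ have entry $\lambda^2$ in position $d$ and $1$ elsewhere, with $\lambda>0$. Let $m(a)\in\mathbb Z^r$ count the occurrences of each letter in $a$. Then $(z_a)_i=\lambda^{2m_i(a)}$, so

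$$
U_{ap}=\lambda^{2\langle m(a),m(p)\rangle}
=\lambda^{\|m(a)\|^2}\cdot\lambda^{-\|m(a)-m(p)\|^2}\cdot\lambda^{\|m(p)\|^2}.
$$

The outer terms rescale rows and columns by nonzero numbers. Distinct nondecreasing words have distinct counts, so the matrix of middle terms tends to the identity as $\lambda\to\infty$. Hence $U$ is invertible for large $\lambda$.

**Step 3: the factor $V$.** Take $z_d=e_d+e_{d+1}+\dots+e_{r-1}$. Then $z_d\odot z_{d'}=z_{\max\{d,d'\}}$, so $z_{b_1\dots b_k}=z_{b_k}$ for every nondecreasing word $b$. Therefore

$$
P_b(u)=s_{b_1}\cdots s_{b_n},\qquad\text{where}\quad s_d=u_d+u_{d+1}+\dots+u_{r-1}.
$$

As $b$ ranges over $\mathcal W$, these are exactly the monomials of degree $n$ in $s_0,\dots,s_{r-1}$. The linear change of variables $u\mapsto s$ is invertible, so they form a basis of the homogeneous polynomials of degree $n$ in $u$. Their coefficient matrix $V$ is therefore invertible, which completes the proof. ∎
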